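# What Is a Winning Ticket Worth? Learning Pruned Neural Networks With and Without the Mask: One-hidden-layer Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing sample complexity guarantees for winning lottery tickets assume that the learner is given the mask. This paper determines what the mask is worth. The oracle is a one-hidden-layer ReLU network with Gaussian inputs in dimension $d$. It has $K=d\,\mathrm{polylog}(d)$ random neurons, each with $r$ nonzero weights, where $\sqrt d\le r\le d/\mathrm{polylog}(d)$.

With unlimited computation, $\widetilde\Theta(Kr)$ samples are necessary and sufficient, with or without the mask. With the mask, a polynomial-time algorithm attains this bound. Without it, no learner of polylogarithmic degree in the labels predicts better than the best quadratic function, even from $d^3$ samples. Nor can it find a vector correlated with the weights or the mask of any neuron. The exponent is tight, since $\widetilde O(d^3)$ samples suffice in polynomial time. The lower bound also holds for dense random networks. Its proof treats the neurons as noise for one another, through a change of variables in an exponential family.

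## 1. Introduction

Trained neural networks can often lose most of their weights without losing accuracy. The *Lottery Ticket Hypothesis* (LTH) [1] asserts that a suitable sparse sub-network, a "winning ticket," can also be trained on its own. Zhang's thesis [2, Chapter 6], based on [3], explains this advantage in an oracle-learner model. Given an accurate mask, the required number of samples scales with the number $r$ of remaining weights per neuron, in place of the input dimension $d$.

That explanation compares two upper bounds, and so it does not show that the ticket is needed. If the oracle is sparse, a learner might exploit the sparsity without being told the mask, as the Lasso does in linear regression. The bound in [2] also grows as $K^6$ in the width $K$ and requires linearly independent neurons. It says little about layers whose width is comparable to their input dimension.

**Contributions.** This paper shows that for such layers the value of a ticket is computational. The table gives the sample complexity at fixed noise level and small fixed test error, up to logarithmic factors.

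| | Mask known | Mask unknown |
|---|---|---|
| Unlimited computation | $Kr$ | $Kr$ |
| Efficient learners | $Kr$ | $d^3$ |

The lower bound in the last entry is for low-degree polynomials, a standard restricted model of computation. The upper bounds in the second row are polynomial-time algorithms.

1. **A cubic barrier without the mask.** With $d^3$ samples, low-degree learners recover nothing beyond the quadratic part of the oracle (Theorem 1). The barrier is the same for pruned and dense oracles, and its exponent is tight (Theorem 2).
2. **Near-optimal learning with the mask.** A polynomial-time algorithm learns from a number of samples nearly linear in the number of unpruned weights, even when $K>d$ (Theorem 3).
3. **No statistical advantage.** The mask changes the information-theoretic sample complexity by at most logarithmic factors (Theorem 4).

In particular, pruning that reduces the number of weights by only a polylogarithmic factor already separates the two efficient entries by a factor of nearly $d$.

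### 1.1 Related Work

**Winning tickets.** Malach et al. [4] prove that large random networks contain accurate sub-networks. Kumar, Luo and Sellke [5] give an information-theoretic obstacle to pruning at initialization when noisy data must be interpolated robustly. Edelman et al. [6] relate lottery tickets to the hardness of sparse parities. None of these works determines the sample cost of an unknown mask for a ReLU oracle.

**Sparse single neurons.** Gaps between $r$ and $r^2$ samples are known for sparse phase retrieval [7], and larger ones for other link functions [8]. A single ReLU neuron has no such gap. Here the difficulty comes from the superposition of many neurons.

**Wide networks.** Known lower bounds use specially constructed weights [9], specially chosen activations [10], or polynomial activations and width beyond $d^{3/2}$ [11]. Positive ReLU networks are learnable in polynomial time [12], so only a polynomial gap is possible in our model. For $K\asymp d$ and $N\asymp d^2$ samples, Maillard et al. [13] study quadratic activations. Barbier et al. [14] predict, by methods of statistical physics, a phase in which only two Hermite components are learned, and they observe that it is hard to leave. Theorem 1 shows that low-degree learners remain in such a phase up to $N=d^3$.

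**Low-degree estimation.** Schramm and Wein [15] bound low-degree correlations by cumulants, using additive noise. Sohn and Wein [16] construct dual certificates in the underlying independent variables, and our certificate is of this kind. Wein [17] uses the other components as noise in tensor decomposition. De and Kunisky [18] use cumulants for low-degree testing of sums of independent tensors. Our problem needs both sources of noise at once, together with random inputs that all neurons share.

## 2. Problem Formulation

The oracle has unit-norm weights $W=[w_1,\dots,w_K]\in\mathbb R^{d\times K}$, where $d$ is large and $d\le K\le d^{3/2}$. It generates $N$ independent samples

$$
y_n=g_W(x_n)+\sigma\xi_n,\qquad g_W(x)=\frac1{\sqrt K}\sum_{j=1}^K\phi(w_j^Tx).
$$

Here $\phi(z)=\max\{z,0\}$, $x_n\sim\mathcal N(0,I_d)$, $\xi_n\sim\mathcal N(0,1)$ and $0<\sigma\le1$. The test error of a predictor is $\|\hat g-g_W\|^2=\mathbb E_x(\hat g(x)-g_W(x))^2$.

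The neurons are drawn independently from one of two priors.

- **Pruned prior.** The support $S_j$ is a uniformly random set of size $r$, where $\sqrt d\le r\le d/2$. The entries on $S_j$ are independent and uniform in $\{\pm r^{-1/2}\}$. The *mask* is $(S_1,\dots,S_K)$. We write $m_j=(\mathbf 1_{S_j}-\frac rd\mathbf 1)/\sqrt{r(1-r/d)}$ for the centered, unit-norm mask of neuron $j$.
- **Dense prior.** Each $w_j$ is uniform on the unit sphere.

With the scaling $K^{-1/2}$, the unknown function $g_W-\mathbb E_Wg_W$ has mean square of order one.

**Definition 1.** A *degree-$D$ learner* is a polynomial of degree at most $D$ in $(y_1,\dots,y_N)$, with values in a real Hilbert space. Its coefficients may depend arbitrarily on the inputs and on independent randomness.

This class includes kernel regression and unnormalized power iterations on moment tensors. Failure at polylogarithmic degree is commonly taken as evidence of computational hardness [15]. It is not a proof of hardness for all polynomial-time algorithms.

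The algorithms need only deterministic conditions. Let $w_{k,S}$ be the restriction of $w_k$ to $S$, and let $\alpha\ge2$.

- **(R1)** $\|W\|^2\le\alpha$.
- **(R2)** $|\langle w_j,w_k\rangle|\le\alpha/\sqrt d$ for $j\ne k$.
- **(R3)** Each $w_j$ is supported on a set $S_j$ of size at most $r$. For $k\ne j$, $\|w_{k,S_j}\|^2\le1/(10\alpha)$. The matrix $\sum_{k\ne j}w_{k,S_j}w_{k,S_j}^T$ is within $1/200$ of a multiple of the identity in spectral norm.

**Lemma 1.** *Let $\alpha=C(K/d)\log d$. With probability $1-o(1)$, both priors satisfy (R1) and (R2). The pruned prior also satisfies (R3) if $r\le d/\alpha^3$.*

Throughout, $C$ and $c$ are positive absolute constants that may change between occurrences.

## 3. Algorithm and Theoretical Results

### 3.1 Learning Without the Mask

The main theorem limits the estimation of any quantity that is a sum over neurons.

**Theorem 1 (Low-degree barrier).** *Take either prior and $2\le D\le K/2$. Let $h$ be a bounded measurable map from unit vectors to a real separable Hilbert space. For independent neurons $w,w'$, set*

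$$
\theta=\big(\mathbb E\langle h(w),h(w')\rangle^2\big)^{1/2},\qquad
\delta=\frac{\max\{N,d^3\}}{\sigma^2Kd^2},\qquad
B=\sum_{k=0}^D(D^{C}\delta)^{k/2}.
$$

*Every degree-$D$ learner $f$ satisfies*

$$
\Big|\mathbb E\Big\langle f,\sum_{j=1}^Kh(w_j)\Big\rangle\Big|\le BK\sqrt\theta\,\big(\mathbb E\|f\|^2\big)^{1/2}.
$$

**Corollary 1.** *In the same setting:*

*(a) Every degree-$D$ predictor satisfies*
$$\mathbb E\|\hat g-g_W\|^2\ge\frac{\pi-3}{4\pi}-\frac{CB^2K}{d^2}.$$

*(b) Every $\mathbb R^d$-valued learner $v$ of degree at most $D/6$ with $\mathbb E\|v\|^{12}\le1$ satisfies*
$$\mathbb E\max_j\langle v,w_j\rangle^6\le CBKd^{-3/2}.$$
*For the pruned prior, the same bound holds with $m_j$ in place of $w_j$.*

**Remark 1.1 (Meaning of the bounds).** The constant $(\pi-3)/(4\pi)\approx0.0113$ is, up to $o(1)$, the error of the best quadratic approximation to $g_W$. Part (b) says that a low-degree pruning score cannot locate the mask of even one neuron.

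**Remark 1.2 (Range of parameters).** Fix $\sigma$. If
$$K\ge4D^Cd/\sigma^2\quad\text{and}\quad N\le\sigma^2Kd^2/(4D^C),$$
then $B\le2$. These conditions allow $N=d^3$. They cover any polylogarithmic degree at a suitable width $d\,\mathrm{polylog}(d)$, and degree $d^{ca}$ at width $d^{1+a}$. At width exactly $K=d$, with $N\le d^3$ and $D\le c\log d/\log\log d$, we have $B\le d^{1/4}$. Both conclusions then remain asymptotically sharp.

The exponent three cannot be increased.

**Theorem 2 (Matching upper bound).** *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. Suppose (R1) and (R2) hold and $\alpha^{C_\varepsilon}\le d$. Then an algorithm that is not given the mask attains test error at most $\varepsilon$ with probability at least $0.9$. It uses $(\alpha\log d)^{C_\varepsilon}Kd^2$ samples and time $d^{C_\varepsilon}$.*

### 3.2 Learning With the Mask

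Let $H_k(x)$ be the Hermite tensors, so that $H_1(x)=x$ and $H_2(x)=xx^T-I$. Let $c_k$ be the coefficients of $\phi$ in the orthonormal Hermite basis. Then

$$
g_W=\sum_{k\ge0}\frac{c_k}{\sqrt{k!K}}\langle T_k,H_k\rangle,\qquad T_k=\sum_jw_j^{\otimes k}. \tag{1}
$$

Put $\bar y_n=y_n-c_0\sqrt K$. For $k\in\{1,2,4\}$, a batch $\mathcal D$ of samples gives the unbiased estimate

$$
\widehat T_k=\frac{\sqrt K}{c_k\sqrt{k!}}\cdot\frac1{|\mathcal D|}\sum_{n\in\mathcal D}\bar y_nH_k(x_n).
$$

The mask helps because, on the block $S_j\times S_j$ of $T_2$, all neurons except the $j$-th add up to nearly a multiple of the identity.

**Algorithm 1 (Learning a ticket).**

1. Split the samples into $1+\lceil\log d\rceil$ equal batches.
2. Using the first batch, let $v_j$ be the top unit eigenvector of the block $S_j\times S_j$ of $\widehat T_2$.
3. For each remaining batch, replace $v_j$ by the normalized restriction of $\widehat T_4[v_j,v_j,v_j,\cdot]$ to $S_j$.
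4. Project $V=[v_1,\dots,v_K]$, in Frobenius norm, onto the matrices that respect the mask and have spectral norm at most $\sqrt\alpha$. Set columns of norm below $1/2$ to zero and normalize the others.
5. Return $g_V$, with its constant and linear Hermite components replaced by $c_0\sqrt K+\widehat T_1^Tx/(2\sqrt K)$.

The output is a pruned ReLU network plus an affine function. Moment initialization for ReLU networks comes from [19], and Step 3 is the usual tensor power iteration restricted to the mask.

**Theorem 3 (The ticket wins).** *Suppose (R1)–(R3) hold and $200\alpha^4/d\le\varepsilon\le1$. Given the mask and*
$$N=(\alpha\log d/\varepsilon)^C\,Kr$$
*samples, Algorithm 1 runs in polynomial time and attains test error at most $\varepsilon$ with probability at least $0.9$. On the same event, $\min_\pm\|v_j\pm w_j\|\le\varepsilon$ for every $j$ after Step 3.*

**Remark 3.1 (Comparison with [2]).** The dependence on the width is linear when $\alpha$ is polylogarithmic, and no lower bound on $\sigma_K(W)$ is required. The weights may be arbitrary reals. In exchange, we assume (R1)–(R3) and do not obtain exact recovery from noiseless labels.

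### 3.3 The Statistical Value of the Mask

**Theorem 4.** *Let $\alpha$ and $r\le d/\alpha^3$ be as in Lemma 1. Let $\mathcal W$ consist of the matrices in the support of the pruned prior that satisfy (R1)–(R3).*

*(a) For $\varepsilon\in(0,1)$ and every $W\in\mathcal W$, least squares over $\mathcal W$ attains test error $\varepsilon$ with probability $0.9$ from $C\alpha^2\varepsilon^{-2}Kr\log d$ samples, without the mask.*

*(b) Any estimator that attains test error $10^{-3}$ with probability $0.9$ throughout $\mathcal W$ needs $c\sigma^2Kr/\alpha$ samples, even with the mask.*

### 3.4 The Sketch of Proofs and Technical Novelty

When $N\gg d^2$, the labels determine $T_1$ and $T_2$ accurately. Label noise therefore cannot hide them, and what conceals one neuron in $T_2$ is the presence of the others. We give $T_1$ and $T_2$ to the learner exactly and tilt the resulting observations exponentially.

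We then use *mean* parameters for the revealed moments and *natural* parameters for the residual labels. Every polynomial in these mixed parameters has an explicit unbiased estimator with controlled variance. Applied to the Taylor polynomial of the target, this gives a dual certificate. The Taylor coefficients are trees of single-neuron cumulants. Symmetry cancels the dimension factor on each internal edge, and each leaf contributes $\delta$.

## 4. Summary

For wide, randomly pruned ReLU networks, an accurate mask removes a gap between $\widetilde\Theta(Kr)$ samples and a low-degree threshold of $\widetilde\Theta(d^3)$ samples. Without the mask, this threshold is the same as for a dense network. It remains open to treat $r\ll\sqrt d$, to reach polylogarithmic degree at $K=d$, and to prove Theorem 3 for plain gradient descent.

## Appendix A. Notations and Preliminary Lemmas

Appendix B proves the lower bound. Appendix C proves Theorems 2–4.

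We write $\|\cdot\|_F$ for the Euclidean norm of a tensor, $\|\cdot\|_\ell$ for the $L^\ell$ norm of a random variable, and $\kappa$ for joint cumulants. The Hermite tensors satisfy $\mathbb E\langle A,H_k\rangle^2\le k!\|A\|_F^2$, with equality for symmetric $A$.

For ReLU, $c_k=0$ for odd $k\ge3$, and
$$c_0^2=\tfrac1{2\pi},\quad c_1=\tfrac12,\quad c_2^2=\tfrac1{4\pi},\quad c_4^2=\tfrac1{48\pi},\quad \sum_kc_k^2=\sum_kkc_k^2=\tfrac12 .$$
Let $\psi$ be $\phi$ minus its Hermite components of degree at most two. Then $\psi$ is even and has no component of degree below four. Also $\|\psi\|_2^2=(\pi-3)/(4\pi)$ and $\|\psi\|_\ell\le C\ell$.

**Lemma 2.** *For either prior, there are a compact group $\mathbb G\subseteq O(d)$ preserving the prior and at most three maps $\varphi_\lambda$ into $\mathbb R^{n_\lambda}$, with $n_\lambda\le d^2$, such that:*

1. *The coordinates of $\varphi=(\varphi_\lambda)_\lambda$ are an orthonormal basis of the mean-zero polynomials of degree at most two in $w$.*
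2. *$\varphi_\lambda(Ow)=O_\lambda\varphi_\lambda(w)$, where $O\mapsto O_\lambda$ is an irreducible orthogonal representation of $\mathbb G$.*
3. *For independent $w,w'$ and $\ell\ge2$, the variables $\rho=\langle w,w'\rangle$ and $R_\lambda=\langle\varphi_\lambda(w),\varphi_\lambda(w')\rangle$ satisfy*
$$\|\rho\|_\ell\le C\ell/\sqrt d,\qquad\|R_\lambda\|_\ell\le C\ell^2\sqrt{n_\lambda}.$$

*For the pruned prior, also $\|\langle m,m'\rangle\|_\ell\le C\ell/\sqrt d$.*

*Proof.* For the dense prior, take $O(d)$ and the spherical harmonics of degrees one and two. Their kernels are $d\rho$ and $\frac{d+2}2(d\rho^2-1)$, and $\sqrt d\rho$ is sub-Gaussian.

For the pruned prior, take the signed permutations and the spans of $\{w_a\}$, $\{w_aw_b\}_{a<b}$ and $\{w_a^2-1/d\}$. In the first two spans, the basis elements have distinct characters under sign changes and are permuted transitively. The third is the standard representation of the symmetric group. So all three are irreducible and mutually orthogonal.

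With $J=|S\cap S'|$ and $\nu=r^2/d\ge1$, the kernels are
$$
d\rho,\qquad\frac{d(d-1)r}{2(r-1)}\Big(\rho^2-\frac J{r^2}\Big),\qquad(d-1)\langle m,m'\rangle=\frac{(d-1)(J-\nu)}{r(1-r/d)}.
$$
The hypergeometric variable $J$ obeys Bernstein's inequality, so $\|J-\nu\|_\ell\le C\ell\sqrt\nu$. Given $J$, the variable $r\rho$ is a sum of $J$ independent signs. Khintchine's inequality gives $\|\rho\|_\ell\le C\ell\sqrt\nu/r$, and the remaining bounds follow. ∎

*Proof of Lemma 1.* Since $\mathbb Eww^T=I/d$, the matrix Chernoff inequality [22] gives (R1). Lemma 2 with $\ell=C\log d$ gives (R2). Similarly, all overlaps $|S_j\cap S_k|$ are at most $C\nu\log d$ with probability $1-o(1)$. Then $\|w_{k,S_j}\|^2\le C(r/d)\log d\le1/(10\alpha)$.

Condition on $S_j$, and replace $w_{k,S_j}$ by zero whenever this overlap bound fails. By symmetry, the first two moments of the resulting independent matrices $w_{k,S_j}w_{k,S_j}^T$ are multiples of the identity. Their total variance is at most $K\,\mathbb E(J/r)^2/r\le CKr/d^2$. The matrix Bernstein inequality [22] and a union bound over $j$ bound the deviation by
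$$C\big(\sqrt{Kr\log d}/d+r\log^2d/d\big)\le C/\alpha=o(1).\qquad∎$$

## Appendix B. Proof of Theorem 1 and Corollary 1

### B.1 A dual certificate

Fix the inputs $X=(x_n)$, and define
$$
\Theta=\frac1{\sqrt K}\sum_jh(w_j),\qquad U=\frac1{\sqrt K}\sum_j\varphi(w_j),\qquad Y_n=\frac1{\sigma\sqrt K}\sum_j\psi(w_j^Tx_n)+\xi_n.
$$
By Lemma 2(1), $y_n-\sigma Y_n$ is an affine function of $U$. Hence a degree-$D$ learner is a polynomial of degree at most $D$ in $(U,Y)$.

Let $\mathbb E_{s,t}$ denote expectation under the law tilted by $\exp(s^TU+t^TY)$. Under this law the neurons remain independent and identically distributed, and $\xi\sim\mathcal N(t,I)$ is independent of them. Put $u=u(s,t)=\mathbb E_{s,t}U$.

Suppose a random variable $Z$ satisfies
$$
\mathbb E_{s,t}Z=\mathbb E_{s,t}\Theta+O(\|(s,t)\|^{D+1})\quad\text{as }(s,t)\to0. \tag{2}
$$
Multiply by $\mathbb E\exp(s^TU+t^TY)$ and compare Taylor coefficients. This shows that $\Theta-Z$ is orthogonal to every monomial of degree at most $D$ in $(U,Y)$. If such a $Z$ is constructed for every $X$, then
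$$
|\mathbb E\langle f,\Theta\rangle|=|\mathbb E\langle f,Z\rangle|\le(\mathbb E\|f\|^2)^{1/2}(\mathbb E\|Z\|^2)^{1/2}. \tag{3}
$$

**Lemma 3.** *Let $A$ be a Hilbert-valued tensor with $a+b\le D$ indices. There is a random variable $Z_A$ with*
$$\mathbb E_{s,t}Z_A=A[u^{\otimes a}\otimes t^{\otimes b}],\qquad\mathbb E\|Z_A\|^2\le(2D)^{a+b}\|A\|_F^2.$$

*Proof.* Write $(K)_a=K(K-1)\cdots(K-a+1)$ and take
$$
Z_A=\frac{K^{a/2}}{(K)_a}\sum_{j_1,\dots,j_a\text{ distinct}}A\big[\varphi(w_{j_1})\otimes\cdots\otimes\varphi(w_{j_a})\otimes H_b(\xi)\big].
$$
The mean is correct because $\mathbb E_{s,t}\varphi(w_j)=u/\sqrt K$ and $\mathbb E_{s,t}H_b(\xi)=t^{\otimes b}$. Under the original law, terms with different index sets are orthogonal, and each set appears in $a!$ orders. So $\mathbb E\|Z_A\|^2\le K^a\,a!\,b!\,\|A\|_F^2/(K)_a$. Finally, $(K)_a\ge(K/2)^a$. ∎

### B.2 Expansion in trees

For a function $F$ of one neuron $w$, let
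$$
\mathcal C^F_{a,b}(s,t)=\frac{\sqrt K}{a!\,b!}\,\kappa\Big(F,\ \underbrace{\frac{s^T\varphi}{\sqrt K},\dots}_{a\text{ times}},\ \underbrace{\frac{\sum_nt_n\psi(w^Tx_n)}{\sigma\sqrt K},\dots}_{b\text{ times}}\Big).
$$
By the definition of cumulants, $\mathbb E_{s,t}\Theta=\sum_{a,b}\mathcal C^h_{a,b}$ and $u=\sum_{a,b}\mathcal C^\varphi_{a,b}$ near zero. Since $\varphi$ is centered and orthonormal, $\mathcal C^\varphi_{0,0}=0$ and $\mathcal C^\varphi_{1,0}=s$. Therefore
$$
s=u-\sum_{(a,b)\ne(0,0),(1,0)}\mathcal C^\varphi_{a,b}(s,t). \tag{4}
$$
Substitute (4) repeatedly into the series for $\mathbb E_{s,t}\Theta$, as in the classical inversion of a power series. Each substitution either raises the total degree or replaces an occurrence of $s$ by $u$ or $t$. The process thus terminates to order $D$.

The resulting terms are indexed by ordered rooted trees $\mathcal T$:

- A node $v$ has $a_v$ *moment inputs* and $b_v$ *label leaves*.
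- Each moment input has a type $\lambda$. It is either a *moment leaf*, which receives $u_\lambda$, or a child node of output type $\lambda$.
- The root has output function $h$. Every other node has output function $\varphi_{\lambda(v)}$ and satisfies $(a_v,b_v)\ne(0,0),(1,0)$.

Given sample indices for the label leaves, node $v$ carries the tensor
$$
M_v=K^{(1-a_v-b_v)/2}\sigma^{-b_v}\,\kappa\big(F_v,\varphi_{\lambda_1},\dots,\varphi_{\lambda_{a_v}},\psi(w^Tx_{n_1}),\dots,\psi(w^Tx_{n_{b_v}})\big),
$$
where $F_v$ is its output function. Contracting along the edges gives a tensor $A_{\mathcal T}$ with one index per leaf. Then
$$
\mathbb E_{s,t}\Theta=\sum_{\mathcal T\text{ with at most }D\text{ leaves}}\beta_{\mathcal T}\,A_{\mathcal T}[u,\dots,u,t,\dots,t]+O(\|(s,t)\|^{D+1}), \tag{5}
$$
where $|\beta_{\mathcal T}|\le1$.

Consider a tree with $k\ge1$ leaves. At most $k-1$ nodes have two or more inputs. A non-root node with one input has a label leaf. So there are at most $2k$ nodes and $3k$ inputs, and at most $C^k$ such trees. Also $a_v+b_v\le k$ for every node.

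### B.3 Two estimates

**Lemma 4 (Good [20]).** *Let $w^1,\dots,w^q$ be independent copies of a random variable and let $\omega=e^{2\pi i/q}$. Write $F^*=\sum_{p=1}^q\omega^pF(w^p)$. For functions with finite moments,*
$$\mathbb E\,F_1^*\cdots F_e^*=0\quad(1\le e<q),\qquad\mathbb E\,F_1^*\cdots F_q^*=q\,\kappa(F_1,\dots,F_q).$$

*Proof.* A joint cumulant of $e$ starred variables equals $\sum_p\omega^{pe}$ times the original cumulant. This factor vanishes for $e<q$ and equals $q$ for $e=q$. Apply the moment-cumulant formula. ∎

**Lemma 5.** *Let $I+\Delta$ be a covariance matrix and $\gamma=\|\Delta\|_F$. Suppose $P$ has $L^2$ norm at most $P_0$ under both $\mathcal N(0,I)$ and $\mathcal N(0,I+\Delta)$. Suppose also that $P$ has no Hermite component of degree below $2p$ under $\mathcal N(0,I)$. Then*
$$|\mathbb E_{\mathcal N(0,I+\Delta)}P|\le2P_0(2\gamma)^p.$$

*Proof.* This is immediate if $\gamma>1/2$. Otherwise the density ratio is square integrable. Under $\mathcal N(0,I+\Delta)$, odd Hermite tensors have mean zero, and $\mathbb EH_{2j}$ is a sum of $(2j-1)!!$ index permutations of $\Delta^{\otimes j}$. The degree-$2j$ component of the density ratio therefore has norm at most $(2j-1)!!\,\gamma^j/\sqrt{(2j)!}\le\gamma^j$. Sum over $j\ge p$. ∎

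### B.4 The norm of a tree

**Lemma 6.** *A tree with $k\le D$ leaves satisfies $\mathbb E_X\|A_{\mathcal T}\|_F^2\le K\theta\,(D^C\delta)^k$.*

*Proof.* For $k=0$, $\|A_{\mathcal T}\|^2=K\,\mathbb E\langle h(w),h(w')\rangle\le K\theta$.

Let $k\ge1$ and fix an assignment $\mathbf n$ of sample indices to the label leaves. Let $e_{v,n}$ count the leaves of $v$ with index $n$. Let $Q$ be the number of pairs $(v,n)$ with $e_{v,n}\ge1$, and let $Q_0$ be the number of distinct indices used.

**Step 1: Removing the edges.** We claim that
$$
\mathbb E_X\|A_{\mathcal T}(\mathbf n)\|_F^2\le d^{2(Q-Q_0)}\prod_{v\ne\text{root}}\frac1{n_{\lambda(v)}}\cdot\mathbb E_X\prod_v\|M_v\|_F^2. \tag{6}
$$

Join two nodes if they share a sample index, and call the connected components *clusters*. The number of nodes minus the number of clusters is at most $Q-Q_0$.

Remove the non-root nodes one at a time, children before parents. When $v$ is removed, view $M_v$ as a linear map from its output index to its other indices. The squared norm of the current contraction is $\langle A',(M_v^TM_v\otimes I)A'\rangle$, where $A'$ is the contraction of the remaining nodes.

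If another node of the cluster of $v$ remains, use $M_v^TM_v\preceq\|M_v\|_F^2I$.

Otherwise, apply one Haar-random $O\in\mathbb G$ to all inputs used by that cluster. This preserves the law of $X$ and does not change $A'$. By Lemma 2(2), it acts orthogonally on every index of every tensor in the cluster. Thus it preserves all Frobenius norms already extracted, and it conjugates $M_v^TM_v$ by $O_\lambda$. By irreducibility, the average over $O$ is $\|M_v\|_F^2I/n_{\lambda(v)}$.

The first case occurs at most $Q-Q_0$ times, and $n_\lambda\le d^2$. This proves (6).

**Step 2: Bounding the nodes.** For each node $v$, apply Lemma 4 twice with $q_v=1+a_v+b_v$. Use two independent families of replicas $(w^p)$ and $(w'^p)$, independent also across nodes. For a kernel $R$, write $R^*=\sum_{p,p'}\omega^{p+p'}R(w^p,w'^{p'})$. Then
$$
\|M_v\|_F^2=\frac{K^{1-a_v-b_v}}{q_v^2\,\sigma^{2b_v}}\ \mathbb E_{\rm rep}\Big[R_v^*\prod_{i=1}^{a_v}R^*_{\lambda_i}\prod_n\big(\psi_v^*(x_n)\,\psi_v'^*(x_n)\big)^{e_{v,n}}\Big]. \tag{7}
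$$
Here $R_v$ is the kernel of the output function, $\psi_v^*(x)=\sum_p\omega^p\psi(x^Tw^p)$, and $\psi_v'^*$ uses the second family.

There are at most $10k$ replicas in total. Write their Gram matrix as $I+\Delta$. By Lemma 2, $\gamma=\|\Delta\|_F$ satisfies $\|\gamma\|_\ell\le Ck\ell/\sqrt d$.

Multiply (7) over $v$, condition on the replicas, and integrate each $x_n$ separately. The inner products of $x_n$ with the replicas have law $\mathcal N(0,I+\Delta)$.

Set $\chi(1)=4$ and $\chi(e)=2$ for $e\ge2$. Under $\mathcal N(0,I)$, the function $(\psi_v^*)^e$ has no Hermite component of degree below $\chi(e)$ when $1\le e\le b_v$. For $e=1$ this is the definition of $\psi$. For $e\ge2$, the function is even, and it has mean zero by Lemma 4 because $e<q_v$.

Different families involve disjoint variables, so these minimal degrees add. Lemma 5, with Hölder's inequality and $\|\psi\|_\ell\le C\ell$, gives
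$$
\Big|\mathbb E_{x_n}\prod_v(\psi_v^*\psi_v'^*)^{e_{v,n}}\Big|\le\prod_{v:\,e_{v,n}\ge1}D^{Ce_{v,n}}\gamma^{\chi(e_{v,n})}.
$$

Now integrate over the replicas. Bound the output kernel of the root in $L^2$, where its norm is at most $q_{\rm root}^2\theta$. At most $9k$ other factors remain, each a starred kernel or a copy of $\gamma$. Bound each in $L^{18k}$ using Lemma 2. We obtain
$$
\mathbb E_X\prod_v\|M_v\|_F^2\le D^{Ck}K\theta\prod_{v\ne\text{root}}K\sqrt{n_{\lambda(v)}}\ \prod_{\text{moment inputs}}\frac{\sqrt{n_\lambda}}K\ \prod_{(v,n)}\frac{d^{-\chi(e_{v,n})/2}}{(\sigma^2K)^{e_{v,n}}},
$$
where the last product runs over the $Q$ pairs with $e_{v,n}\ge1$.

A non-root node and the input that it occupies contribute $n_{\lambda(v)}$ together. This cancels its factor in (6). Each moment leaf contributes at most $d/K\le\delta$.

**Step 3: Summing over samples.** The label leaves have at most $k^k$ equality patterns. Let $\bar N=\max\{N,d^2\}$. One pattern has at most $N^{Q_0}$ assignments, and $N^{Q_0}d^{2(Q-Q_0)}\le\bar N^Q$. So we may charge one factor $\bar N$ to each pair $(v,n)$.

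A pair of multiplicity one contributes $\bar N/(\sigma^2Kd^2)\le\delta$. A pair of multiplicity $e\ge2$ contributes
$$
\frac{\bar N}{d(\sigma^2K)^e}=\frac{\bar N}{\sigma^2Kd^2}\cdot\frac d{\sigma^2K}\cdot\Big(\frac1{\sigma^2K}\Big)^{e-2}\le\delta^e.
$$
Every leaf has now contributed a factor $\delta$. ∎

### B.5 Conclusion

*Proof of Theorem 1.* By (5) and Lemma 3, $Z=\sum_{\mathcal T}\beta_{\mathcal T}Z_{A_{\mathcal T}}$ satisfies (2). Lemmas 3 and 6 and the count of trees give
$$
(\mathbb E\|Z\|^2)^{1/2}\le\sqrt{K\theta}\sum_{k=0}^DC^k(2D)^{k/2}(D^C\delta)^{k/2}.
$$
Enlarge the exponent $C$ and apply (3). ∎

*Proof of Corollary 1.* For (a), let $h(w)$ be the function $x\mapsto\psi(w^Tx)$. Its kernel is $\sum_{k\ge4}c_k^2\rho^k\in[0,\rho^4]$. Hence $\theta\le C/d^2$ and $\mathbb E\|\Theta\|^2\ge\|\psi\|_2^2$.

Let $f$ be the projection of $\hat g$ onto Hermite degrees above two, and let $z=(\mathbb E\|f\|^2)^{1/2}$, which we may assume finite. Theorem 1 gives
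$$\mathbb E\|\hat g-g_W\|^2\ge\mathbb E\|f-\Theta\|^2\ge z^2-2B\sqrt{K\theta}\,z+\|\psi\|_2^2\ge\|\psi\|_2^2-B^2K\theta.$$

For (b), take $f=v^{\otimes6}$ and $h(w)=w^{\otimes6}$ or $m^{\otimes6}$. Lemma 2 gives $\theta\le C/d^3$. ∎

## Appendix C. Proofs of Theorems 2–4

Under (R1), $g_W$ is $\sqrt\alpha$-Lipschitz. Gaussian concentration then gives $\|\bar y\|_\ell\le C\sqrt{\alpha\ell}$.

**Lemma 7.** *Let $Z_1,\dots,Z_K$ be matrix-valued polynomials of degree at most four in $x$, with at most $d^2$ rows and columns. Suppose $\|\mathbb EZ_jZ_j^T\|\le b$, $\|\mathbb EZ_j^TZ_j\|\le b$ and $\mathbb E\|Z_j\|_F^2\le b^2$. Under (R1), for $N\ge b$,*
$$
\mathbb E\max_j\Big\|\frac1N\sum_n\bar y_nZ_j(x_n)-\mathbb E\,\bar yZ_j\Big\|\le C\sqrt{\frac{\alpha b}N}\,\log^4(dN).
$$

*Proof.* We use [21, Theorem I]. For independent centered $p_1\times p_2$ matrices $A_n$, let $v$ be the larger of $\|\sum\mathbb EA_nA_n^T\|$ and $\|\sum\mathbb EA_n^TA_n\|$, and let $p=p_1+p_2$. Then
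$$\mathbb E\Big\|\sum A_n\Big\|\le C\sqrt{v\log p}+C\log p\,\big(\mathbb E\max_n\|A_n\|^2\big)^{1/2}.$$
Apply this to the block-diagonal matrices with blocks $\bar y_nZ_j(x_n)-\mathbb E\bar yZ_j$. Cauchy–Schwarz and Gaussian hypercontractivity give $v\le CN\alpha b$. They also bound the $L^\ell$ norm of $\|\bar yZ_j\|_F$ by $C\sqrt\alpha\,\ell^{5/2}b$. Take $\ell=2\log(NK)$ to bound the maximum. ∎

The lemma applies to $H_{2k}(x_S)$, $k\le2$, viewed as a square matrix, with $b=24|S|^k$. For a fixed unit vector $v$, it applies to $H_4(x_S)[v,v,v,\cdot]$ with $b=24|S|$. Both facts follow from $\mathbb E\langle A,H_k\rangle^2\le k!\|A\|_F^2$. A direct variance bound shows that the estimated linear component of $g_W$ has mean squared error at most $C\alpha d/|\mathcal D|$.

We also use the elementary inequality
$$
\Big\|\sum_ja_j\otimes G_j\Big\|_F\le\big\|[a_1,\dots,a_K]\big\|\Big(\sum_j\|G_j\|_F^2\Big)^{1/2}. \tag{8}
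$$

### C.1 Proof of Theorem 2

We estimate $T_4$ and compute the higher tensors from it. Lifting a fourth-order tensor in this way follows an idea of [23].

View $T_{2k}$ as a $d^k\times d^k$ matrix. It has rank at most $K$, and $0\preceq T_{2k}\preceq T_2\otimes I\preceq\alpha I$. By Lemma 7, $(\alpha\log d/\tau)^CKd^2$ samples estimate $T_2$ and $T_4$ within $\tau\le1$ in spectral norm, with probability $0.95$. For $k\ge2$,
$$
(T_{2k}\otimes I_d)(I_{d^{k-1}}\otimes T_4)=\sum_{i,j}\langle w_i,w_j\rangle\,(w_i^{\otimes k}\otimes w_j)(w_i^{\otimes(k-1)}\otimes w_j^{\otimes2})^T.
$$
The terms with $i=j$ sum to $T_{2k+2}$. Each of the two families of vectors, indexed by $(i,j)$, forms a matrix of norm at most $\alpha$. By (R2), the other terms therefore have total norm at most $\alpha^3/\sqrt d$.

Define $\widehat T_{2k+2}$ recursively by the same product. Induction gives
$$\|\widehat T_{2k}-T_{2k}\|\le e_k:=(3\alpha)^k\big(\tau+\alpha/\sqrt d\big).$$
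The best rank-$K$ approximation of $\widehat T_{2k}$ is then within $2\sqrt{2K}\,e_k$ of $T_{2k}$ in Frobenius norm.

Insert these approximations into (1) for $k\le k_0=\lceil1/\varepsilon\rceil+1$, together with the known constant term and $\widehat T_1$. For $k\ge4$ we have $\|T_k\|_F^2/K\le1+K\alpha^4/d^2\le2$. So the omitted terms contribute at most $2\sum_{k>2k_0}c_k^2\le\varepsilon/2$.

The included even terms contribute at most $4e_{k_0}^2$. Take $\tau=\sqrt\varepsilon/(8(3\alpha)^{k_0})$, and take $C_\varepsilon$ large enough that $\alpha/\sqrt d\le\tau$. This contribution is then at most $\varepsilon/4$. So is that of the linear term, with probability $0.95$. ∎

### C.2 Proof of Theorem 3

Let $\tau=\varepsilon/(200\alpha)$, so that $\alpha^3/d\le\tau\le1/200$. Apply Lemma 7 to each batch, conditionally on the earlier ones. By Markov's inequality, with probability $0.95$, every matrix in Step 2 and every restricted vector in Step 3 is within $\tau$ of its conditional mean.

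**Initialization.** By (R3), the matrix in Step 2 is within $1/100$ of $w_jw_j^T$ plus a multiple of the identity. The Davis–Kahan inequality gives $\min_\pm\|v_j\pm w_j\|\le1/10$. Changing the signs of columns of $W$ preserves its even tensors and (R1)–(R3). So in analyzing the even components we may assume that $e=\|v_j-w_j\|\le1/10$.

**Refinement.** The mean of the update is
$$\langle w_j,v_j\rangle^3w_j+\sum_{k\ne j}\langle w_k,v_j\rangle^3w_{k,S_j}.$$
The first coefficient is at least $0.98$. By (R1), and then (R2) and (R3), the second term has norm at most
$$\alpha\max_{k\ne j}\langle w_k,v_j\rangle^2\le\frac{2\alpha^3}d+\frac{e^2}5.$$
After normalization, the new error is at most $3(3\tau+e^2/5)\le9\tau+e/10$. It stays below $1/10$, and it is at most $11\tau$ at the end of Step 3.

**Prediction.** The convex set in Step 4 contains $W$, so the projection does not increase $\|V-W\|_F$. Zeroing or normalizing a column at most doubles its error. The final matrix therefore satisfies
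$$\|V\|\le2\sqrt\alpha,\qquad\|V-W\|_F\le22\tau\sqrt K,$$
and its columns are unit or zero.

For even $k\ge2$, put $E_k=\sum_j(v_j^{\otimes k}-w_j^{\otimes k})$. Inequality (8) gives $\|E_k\|_F\le3\sqrt{\alpha K}$. Telescoping into $k$ terms and applying (8) to each gives $\|E_k\|_F\le2k\sqrt\alpha\,\|V-W\|_F$. Multiplying the two bounds,
$$
\frac1K\sum_{k\ge2\text{ even}}c_k^2\|E_k\|_F^2\le132\,\alpha\tau\sum_kkc_k^2=66\,\alpha\tau<\frac\varepsilon2.
$$
The constant component is exact. The linear component has squared error at most $\varepsilon/2$ with probability $0.95$. All eigenvectors and the convex projection can be computed to the required accuracy in polynomial time. ∎

### C.3 Proof of Theorem 4

(a) We have $|\mathcal W|\le(2d)^{Kr}$. For each $V\in\mathcal W$, the residual $y-g_V(x)$ is centered and $C\sqrt\alpha$-sub-Gaussian, with second moment $\sigma^2+\|g_V-g_W\|^2$. Bernstein's inequality and a union bound estimate all these second moments within $\varepsilon/2$.

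(b) By Lemma 1, there is a mask for which at least half of the sign patterns belong to $\mathcal W$. Fix this mask. For any pattern $W$, Hoeffding's inequality and a union bound over $K$ signs show that at most a fraction $2^Ke^{-Kr/8}$ of the patterns $V$ satisfy $\sum_j|\langle w_j,v_j\rangle|\ge K/2$. A greedy choice thus gives $e^{cKr}$ members of $\mathcal W$ for which this inequality fails pairwise.

For two such members, (R1) and (R3) give $\sum_{k\ne j}\langle w_j,v_k\rangle^4\le1/10$ for every $j$. Their fourth-order tensors are therefore at squared distance at least $2K(1-\frac12-\frac1{10})=0.8K$. Hence
$$\|g_W-g_V\|^2\ge0.8\,c_4^2>4\cdot10^{-3},$$
so a predictor with error $10^{-3}$ identifies the member.

The two functions have the same mean and variances at most $\alpha$. The Kullback–Leibler divergence between the corresponding samples is thus at most $2N\alpha/\sigma^2$. Fano's inequality gives $N\ge c\sigma^2Kr/\alpha$. ∎
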